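# Inner tolerances and the optimal worst-case order of inexact Newton-type algorithms for general nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the local computation of an eigenvalue of a regular analytic problem $T(\lambda)v=0$ when the linear system at a shift $\mu$ is solved with relative tolerance $\tau|\mu-\lambda|^\theta$. We determine the best worst-case order of convergence per solve. It is $\min\{1+\theta,2\}$ if only systems with $T(\mu)$ are solved, $\min\{\frac12(1+\theta+\sqrt{(1+\theta)(5+\theta)}),2\}$ if transposed systems are also allowed, and $\min\{2+2\theta,3\}$ under a local symmetry. Thus, without symmetry, a small fixed tolerance gives order $(1+\sqrt5)/2$, and $\theta=1/3$ gives order two. For small $\tau$ and nondegenerate starting vectors, each of these orders that exceeds one is attained, in exact arithmetic, at every eigenvalue, whether simple, semi-simple or defective, without knowledge of its Jordan structure. No deterministic algorithm that treats the inner solver as a black box and uses subexponentially many matrix-vector products can guarantee a higher order uniformly in the dimension, even for simple eigenvalues of linear problems.

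**Key words.** nonlinear eigenvalue problems, inexact Rayleigh quotient iteration, inner tolerances, defective eigenvalues, optimal order of convergence

**AMS subject classifications.** 65F15, 65H17, 15A18.

## 1. Introduction

Nonlinear eigenvalue problems (NEPs) $T(\lambda)v=0$ occur in models of damped vibration, delay and wave propagation; see the survey [4]. An approximate eigenpair is usually refined by a Newton-type algorithm, each step of which solves a linear system with $T(\mu)$ at a shift $\mu\approx\lambda$. For large problems these solves are inexact, and one needs to know what order of convergence a given inner accuracy can provide.

For a simple eigenvalue, Szyld and Xue [14, Theorem 3.6] proved that inexact Rayleigh quotient iteration (IRQI) converges at least linearly with a small fixed tolerance, and at least quadratically with a tolerance proportional to the eigenvector error. If $T(\lambda)$ is symmetric or Hermitian, the orders become two and three. They later extended quadratic convergence to semi-simple eigenvalues, and showed that the classical methods generally converge only linearly to defective ones [15]. Their accelerated methods for defective eigenvalues converge quadratically with two solves per step [16], that is, with order $\sqrt2$ per solve. Two-sided Rayleigh quotient iteration also uses two solves per step, at a common shift. At a simple eigenvalue it is cubic [10, 11], and for linear problems it is quadratic with a fixed tolerance [3, 5]. These rates amount to $\sqrt3$ and $\sqrt2$ per solve. The interpolatory subspace method of [1] is quadratic at simple eigenvalues, with several exact solves per step.

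In this paper we find the exact trade-off between the tolerance and the order per solve, and we remove the assumption that $\lambda$ is simple. Let the relative tolerance be $\tau|\mu-\lambda|^\theta$, with $\tau$ small. Our results are summarized in Table 1.1.

| mode | order at $\theta=0$ | order $q(\theta)$ for $\theta\le\theta_*$ | $\theta_*$ | order for $\theta\ge\theta_*$ |
|---|---|---|---|---|
| O: solves with $T(\mu)$ only | $1$ | $1+\theta$ | $1$ | $2$ |
| A: solves with $T(\mu)$ or $T(\mu)^T$ | $\frac{1+\sqrt5}{2}$ | $\frac{1+\theta+\sqrt{(1+\theta)(5+\theta)}}{2}$ | $\frac13$ | $2$ |
| S: local symmetry | $2$ | $2+2\theta$ | $\frac12$ | $3$ |

*Table 1.1. Optimal worst-case order per linear solve.*

The four rates in [14, Theorem 3.6] correspond to the endpoints of rows O and S, at a simple eigenvalue. We improve on that theorem in three ways.

1. Row A needs no symmetry and no additional solves. It raises the order for a fixed tolerance from $1$ to $1.618\ldots$, and lowers the exponent needed for quadratic convergence from $1$ to $1/3$. At a simple eigenvalue, a small change to IRQI achieves this (Theorem 3.2).
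2. Every order $q(\theta)>1$ in the table is attained locally at every eigenvalue, under a nondegeneracy condition on the starting vectors (Theorem 4.5). Row S uses the symmetry defined in Section 2.2. At a defective eigenvalue even a fixed tolerance exceeds the order $\sqrt2$ of [16], which is the best earlier rate for general NEPs that we know of.
3. No entry can be increased by a deterministic black-box algorithm, in the worst case over all dimensions (Theorem 5.1).

Several ingredients come from earlier work. Locating a pole by divided differences at all previous iterates is Larkin's idea [7]; see also [9]. Recovering eigenvalues and multiplicities from a sketched resolvent $c^TT(z)^{-1}b$ is studied in [13]. Our lower bound uses a resisting oracle in the manner of [8], and its exact-solve limits $2$ and $3$ parallel the scalar bounds of [2]. The main new device is to interpolate the right-hand sides that the inexact solves have actually satisfied. This turns all earlier inner errors into exact data for a modified scalar function with the same pole.

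Section 2 fixes the setting. Sections 3 and 4 treat simple and arbitrary eigenvalues, respectively. Section 5 proves optimality, and Section 6 gives concluding remarks.

## 2. Preliminaries

This section describes the problem, the notion of symmetry, and the way orders are measured. Norms are Euclidean, and arithmetic is exact.

### 2.1. Problem description

Let $T:\Lambda\to\mathbb C^{n\times n}$ be analytic on a domain $\Lambda$, with $\det T\not\equiv0$, and let $\lambda$ be an eigenvalue. The resolvent $T(z)^{-1}$ has a pole at $\lambda$ of some order $m\ge1$, which is the length of the longest Jordan chain [4, Section 2]. Put
$$G(z)=(z-\lambda)^mT(z)^{-1}.$$
Then $G$ is analytic at $\lambda$, $G(\lambda)\ne0$, and $T(\lambda)G(\lambda)=0$. Fix $r>0$ such that the disk $|z-\lambda|\le2r$ lies in $\Lambda$ and contains no other eigenvalue. Let $\Gamma$ be the circle $|z-\lambda|=r$. We write $T[s,z]=(T(s)-T(z))/(s-z)$ for a divided difference.

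If $\lambda$ is algebraically simple, with unit eigenvectors satisfying $T(\lambda)v=0$ and $w^TT(\lambda)=0$, then $w^TT'(\lambda)v\neq0$ and
$$T(z)^{-1}=\frac{vw^T}{(z-\lambda)\,w^TT'(\lambda)v}+F(z),\tag{2.1}$$
with $F$ analytic near $\lambda$; see [14, Theorem 2.2].

### 2.2. Local symmetry

We call $T$ *locally symmetric* at $\lambda$ if
$$S(z)=T(z)^TT(z)^{-1}$$
has a removable singularity at $\lambda$. We call it *locally Hermitian* if $\lambda$ is real and the same holds for $S(z)=T(\bar z)^HT(z)^{-1}$.

It suffices that $T(z)^T$, respectively $T(\bar z)^H$, equal $\pm T(z)+\mathcal O(|z-\lambda|^m)$. For $m=1$ this is the condition of [14], except that we require $\lambda$ to be real in the Hermitian case.

### 2.3. Tolerances and orders of convergence

Solving $Bx=u$ *with tolerance* $t$ means obtaining any $x$ with $\|Bx-u\|\le t\|u\|$. A sequence of errors has *order* at least $q>1$ if the error after $k$ solves is at most $C\exp(-cq^k)$ for some $C,c>0$.

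A tolerance with exponent $\theta>\theta_*$ also meets the requirement for $\theta_*$. We therefore take $0\le\theta\le\theta_*$ in Sections 3 and 4. In this range $q=q(\theta)$ satisfies
$$q=1+\theta\ \ \text{(O)},\qquad q^2=(1+\theta)(q+1)\ \ \text{(A)},\qquad q=2+2\theta\ \ \text{(S)}.\tag{2.2}$$
Put $\nu=2$ in mode A and $\nu=1$ otherwise. Then
$$\theta q^{\nu}\le1+\theta.\tag{2.3}$$
In mode A this follows from $\theta(q+1)\le1$, and in the other modes from $\theta\le\theta_*$.

## 3. Alternating inexact Rayleigh quotient iteration

In this section $\lambda$ is simple. We keep a right and a left vector, improve them in turn, and recompute the shift after each solve. This differs from the alternating iteration of [10], which keeps a single vector.

**Algorithm 3.1. Alternating IRQI**

Start with unit vectors $x\approx v$ and $y\approx w$. For $k=0,1,2,\dots$:

1. Let $\mu_k$ be the solution near $\lambda$ of $y^TT(\mu)x=0$. Stop if $\mu_k=\lambda$.
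2. If $k$ is even, solve $T(\mu_k)x^+=T'(\mu_k)x$ with tolerance $\tau_k$, and set $x=x^+/\|x^+\|$.
3. If $k$ is odd, solve $T(\mu_k)^Ty^+=T'(\mu_k)^Ty$ with tolerance $\tau_k$, and set $y=y^+/\|y^+\|$.

Let $\xi_k$ be the sine of the angle between the vector produced in step $k$ and the corresponding eigenvector. The values $\xi_{-2}$ and $\xi_{-1}$ refer to the initial $x$ and $y$.

**Theorem 3.2.** [Local convergence of alternating IRQI] *Let $\lambda$ be algebraically simple, $0\le\theta\le1/3$, and $q=q(\theta)$ in mode A. There are $\tau,\kappa,C>0$ with the following property. If $0<\varepsilon<1$, $\xi_{-2}\le\kappa\varepsilon$, $\xi_{-1}\le\kappa\varepsilon^q$ and $\tau_k\le\tau(\xi_{k-1}\xi_{k-2})^\theta$, then, until the algorithm stops,*
$$\xi_k\le\kappa\,\varepsilon^{q^{k+2}},\qquad|\mu_k-\lambda|\le C\varepsilon^{(q+1)q^k}.$$

*Proof.* Let $k$ be even; the odd case follows by transposition. Suppose that $\alpha=\xi_{k-2}$, $\beta=\xi_{k-1}$ and $\tau\le1$ are small. Choose the phases of $v$ and $w$ so that $x=v+\mathcal O(\alpha)$ and $y=w+\mathcal O(\beta)$. Then
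$$y^TT(\mu)x=(\mu-\lambda)\,y^TT[\mu,\lambda]x+(y-w)^TT(\lambda)(x-v).$$
On a fixed small disk about $\lambda$, the factor $y^TT[\mu,\lambda]x$ is bounded away from zero. By Rouché's theorem there is exactly one root $\mu=\mu_k$ in that disk, and $|\mu-\lambda|=\mathcal O(\alpha\beta)$. This is the known estimate for the two-sided Rayleigh functional [12].

The solve gives $T(\mu)x^+=T[\mu,\lambda]v+g$ with $\|g\|=\mathcal O(\alpha+\tau_k)$. Since $T(\mu)v=(\mu-\lambda)T[\mu,\lambda]v$, formula (2.1) yields
$$(\mu-\lambda)x^+=\bigl(1+\mathcal O(\|g\|)\bigr)v+(\mu-\lambda)F(\mu)g.$$
Hence
$$\xi_k\le C\,\xi_{k-1}\xi_{k-2}\bigl(\xi_{k-2}+(\xi_{k-1}\xi_{k-2})^\theta\bigr).\tag{3.1}$$
Take $\kappa\le\min\{1,1/(2C)\}$ small enough for the preceding estimates, and assume the claimed bounds for $\xi_{k-2}$ and $\xi_{k-1}$. Because $\theta(q+1)\le1$, the bracket in (3.1) is at most $2\varepsilon^{\theta(q+1)q^k}$. By (2.2),
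$$\xi_k\le2C\kappa^2\varepsilon^{(1+\theta)(q+1)q^k}\le\kappa\varepsilon^{q^{k+2}}.$$
Induction completes the proof. □

The two angles are comparable to $\|T(\mu_k)x\|$ and $\|T(\mu_k)^Ty\|$, so the tolerance can be computed from residuals. Since $|\mu_k-\lambda|\le C\xi_{k-1}\xi_{k-2}$, a small multiple of $|\mu_k-\lambda|^\theta$ is also admissible.

## 4. Interpolatory inexact inverse iteration

We now allow $\lambda$ to have any Jordan structure. We introduce a replacement for the Rayleigh functional, and show that it leads to a recurrence of the same form as (3.1).

### 4.1. The algorithm

Let $R$ and $L$ be the sets of steps that supply a right vector $x_k$ and a left vector $y_k$, respectively.

- In mode O, $R$ contains all $k\ge0$ and $L$ is empty.
- In mode A, $R$ contains the even and $L$ the odd $k\ge0$.
- In mode S, both contain all $k\ge0$. We take $y_k=x_k$ in the locally symmetric case and $y_k=\bar x_k$ in the locally Hermitian case.

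Let $R_k$ and $L_k$ be their intersections with $\{0,\dots,k\}$. For distinct shifts $\mu_j$, define
$$\pi_k(z)=\prod_{j\in R_k}(z-\mu_j),\qquad\tilde\pi_k(z)=\prod_{j\in L_k}(z-\mu_j),\qquad\omega_k=\pi_k\tilde\pi_k.$$
Let $b_k$ and $c_k$ be the vector polynomials of lowest degree such that
$$b_k(\mu_j)=T(\mu_j)x_j\quad(j\in R_k),\qquad c_k(\mu_j)=T(\mu_j)^Ty_j\quad(j\in L_k).$$
When the index set is empty, we put $b_k\equiv b$ or $c_k\equiv c$, where $b$ and $c$ are unit starting vectors. Mode S needs only $b$. Finally, set
$$h_k(z)=c_k(z)^TT(z)^{-1}b_k(z),\qquad\Phi_k(\rho)=\sum_{j=0}^k\operatorname*{Res}_{z=\mu_j}\frac{(z-\rho)^mh_k(z)}{\omega_k(z)}.\tag{4.1}$$

The function $\Phi_k$ is a polynomial in $\rho$ of degree at most $m$. It is computed exactly, without further solves, from the values
$$h_k(\mu_j)=c_k(\mu_j)^Tx_j\quad(j\in R_k),\qquad h_k(\mu_j)=y_j^Tb_k(\mu_j)\quad(j\in L_k),$$
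and, at the double nodes of mode S,
$$h_k'(\mu_j)=c_k'(\mu_j)^Tx_j+y_j^Tb_k'(\mu_j)-y_j^TT'(\mu_j)x_j.$$

**Algorithm 4.1. Interpolatory inexact inverse iteration**

Choose a mode and $\theta\in[0,\theta_*]$ with $q=q(\theta)>1$. Choose $\tau,\varepsilon\in(0,1)$ and $\sigma\approx\lambda$, real in the Hermitian case. Set $\rho_0=\rho_1=\rho_2=\sigma$. For $k=0,1,2,\dots$:

1. Set $d_k=\varepsilon^{1+q^k}$ and $\mu_k=\rho_k+d_k$.
2. Perform one solve with tolerance $\tau d_k^\theta$:
   - If $k\in R$, solve $T(\mu_k)x_k=u$, where $u=b$ if $\theta=0$ and $u=b_{k-1}(\mu_k)$ if $\theta>0$.
   - Otherwise solve $T(\mu_k)^Ty_k=u$, where $u=c$ if $\theta=0$ and $u=c_{k-1}(\mu_k)$ if $\theta>0$.
3. If $k=2$, take for $m$ in (4.1) the integer nearest to $\log(\|x_2\|/\|x_0\|)/\log(d_0/d_2)$.
4. If $k\ge2$, let $\rho_{k+1}$ be the root of $\Phi_k$ nearest to $\rho_k$. In the Hermitian case, take its real part.

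The offset $d_k$ keeps the shift much farther from $\lambda$ than the estimate $\rho_k$. This singles out the correct root of $\Phi_k$.

To see the relation to IRQI, take $T(z)=A-zI$, $m=1$ and exact solves in mode A. The root of $\Phi_k$ is then $y^TAx/y^Tx$, with $x=\pi_k(A)^{-1}b$ and $y=\tilde\pi_k(A^T)^{-1}c$.

Our nondegeneracy condition is
$$\gamma:=c^TG(\lambda)b\ne0.\tag{4.2}$$
In mode S we define $c=S(\lambda)b$ in the symmetric case and $c=\overline{S(\lambda)b}$ in the Hermitian case. In the first case $S(z)^TG(z)=G(z)^T$, so $\gamma=b^TG(\lambda)b$. In the second, $S(z)^HG(z)=G(z)^H$ for real $z$, so $\bar\gamma=b^HG(\lambda)b$.

Thus (4.2) holds for almost all complex starting vectors. The only exception is the symmetric case with $G(\lambda)^T=-G(\lambda)$, which cannot occur if $\lambda$ is simple or $T(z)^T\equiv T(z)$.

### 4.2. Auxiliary estimates

Assume (4.2). Let $M$ bound $\|G\|$, and in mode S also $\|S\|$, on $|z-\lambda|\le2r$. Constants below depend only on the mode, $\theta$, $m$, $r$, $M$ and a lower bound for $|\gamma|$. The same is true of the terms $o(1)$, which refer to $\varepsilon\to0$. In particular, all estimates are uniform in $k$, $n$, $\tau$ and the inner errors. We always take $\varepsilon$ sufficiently small.

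Fix $k$, and suppose throughout this subsection that
$$|\rho_j-\lambda|\le d_j/4\qquad(0\le j\le k).\tag{4.3}$$
Then $\frac34d_j\le|\mu_j-\lambda|\le\frac54d_j$, and $|\mu_j-\mu_i|\ge d_i/2$ for $i<j$. Let $D_j$ be the disk $|z-\lambda|\le2d_j$. For $z\in D_j$ we have $|z-\mu_j|\le4d_j$. Therefore, for every $J\subset\{0,\dots,j-1\}$,
$$\Bigl|\prod_{i\in J}\frac{z-\mu_i}{\mu_j-\mu_i}-1\Bigr|\le\eta_j:=\exp\Bigl(8\sum_{i<j}\frac{d_j}{d_i}\Bigr)-1\qquad(z\in D_j).\tag{4.4}$$
Since $\sum_j\sum_{i<j}d_j/d_i\le\sum_{j\ge1}j\varepsilon^{(q-1)q^{j-1}}=o(1)$, we may assume $\sum_j\eta_j\le1/6$.

The role of the eigenvector errors is played by
$$\alpha_k=|\pi_k(\lambda)|\max_{\Gamma}\frac{\|b_k\|}{|\pi_k|},\qquad\beta_k=|\tilde\pi_k(\lambda)|\max_\Gamma\frac{\|c_k\|}{|\tilde\pi_k|}.$$
Note that $\alpha_{-1}=1$, and that $\beta_{-1}=1$ in modes O and A.

**Lemma 4.2.** *We have $\|b_k(z)-b\|\le2\tau$ on $D_k$. If $k\notin R$, then $\alpha_k=\alpha_{k-1}$. If $k\in R$, then*
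$$\alpha_k\le Cd_k(\alpha_{k-1}+d_k^\theta).\tag{4.5}$$
*In modes O and A, the same statements hold with $c_k,c,\beta_k,L$ in place of $b_k,b,\alpha_k,R$.*

*Proof.* For $j\in R_k$, put $e_j=T(\mu_j)x_j-b_{j-1}(\mu_j)$ and $\ell_j=\pi_{j-1}/\pi_{j-1}(\mu_j)$. Newton's interpolation formula reads
$$b_k=b+\sum_{j\in R_k}e_j\ell_j.$$
We prove the bound on $b_k-b$ by induction, together with $\|e_j\|\le3\tau d_j^\theta$. For $k\notin R$ there is nothing to prove. For $k\in R$, the induction hypothesis gives $\|b_{k-1}(\mu_k)-b\|\le2\tau$.

If $\theta>0$, then $e_k$ is the residual of the solve, so $\|e_k\|\le\tau d_k^\theta(1+2\tau)\le3\tau d_k^\theta$. By (4.4), on $D_k$,
$$\|b_k-b\|\le\tfrac72\tau\sum_jd_j^\theta\le2\tau.$$

If $\theta=0$, then $\|b_k(\mu_k)-b\|\le\tau$, so $\|e_k\|\le3\tau$. By (4.4), for $z\in D_k$,
$$\|b_k(z)-b_k(\mu_k)\|\le\sum_j3\tau\cdot2\eta_j\le\tau.$$
This completes the induction. For $k\in R$ we also have
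$$\frac{b_k(z)}{\pi_k(z)}=\frac1{z-\mu_k}\Bigl(\frac{b_{k-1}(z)}{\pi_{k-1}(z)}+\frac{e_k}{\pi_{k-1}(\mu_k)}\Bigr).$$
Multiplying by $|\pi_k(\lambda)|$ and maximizing over $\Gamma$ gives
$$\alpha_k\le\frac2r|\lambda-\mu_k|\bigl(\alpha_{k-1}+\|e_k\|\,|\ell_k(\lambda)|\bigr),$$
which implies (4.5). The proof for $c_k$ is identical. □

**Lemma 4.3.** *In mode S, $\beta_k\le C\alpha_k$, and $\|c_k(z)-c\|\le C(\tau+d_k+\alpha_k)$ on $D_k$.*

*Proof.* In the symmetric case, $c_k(\mu_j)=S(\mu_j)b_k(\mu_j)$ for all $j\le k$. Apply Lagrange's formula to $c_k$ and to $b_k$, and then the residue theorem:
$$c_k(z)-S(z)b_k(z)=-\pi_k(z)\sum_{j=0}^k\frac{S[\mu_j,z]\,b_k(\mu_j)}{\pi_k'(\mu_j)}=-\frac{\pi_k(z)}{2\pi\mathrm i}\oint_\Gamma S[s,z]\frac{b_k(s)}{\pi_k(s)}\,ds.$$
For $|z-\lambda|\le r$, the norm of the right-hand side is at most $M\alpha_k|\pi_k(z)/\pi_k(\lambda)|$. Taking $z\in\Gamma$ gives $\beta_k\le2M\alpha_k$. On $D_k$, the ratio $\pi_k(z)/\pi_k(\lambda)$ is bounded by (4.4), and $S(z)b_k(z)=S(\lambda)b+\mathcal O(\tau+d_k)$ by Lemma 4.2.

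In the Hermitian case, $\lambda$ and the shifts are real. The same argument applies to the polynomial $\overline{c_k(\bar z)}$, which takes the value $T(\mu_j)^Hx_j=S(\mu_j)b_k(\mu_j)$ at $\mu_j$. □

The next lemma extends the product estimate for the two-sided Rayleigh functional to a pole of any order.

**Lemma 4.4.** *There are constants $\kappa\in(0,1/4]$ and $C_0$ with the following property. Suppose that $g_k=c_k^TGb_k$ satisfies $|g_k-\gamma|\le|\gamma|/2$ on $D_k$, and that*
$$|\rho_k-\lambda|\le\kappa d_k/4,\qquad C_0\alpha_k\beta_k\le\kappa d_k/4.$$
*Then $\Phi_k$ has a unique root $\rho$ nearest to $\rho_k$, and $|\rho-\lambda|\le C_0\alpha_k\beta_k$.*

*Proof.* Write $\rho=\lambda+t$ with $|t|\le d_k$. The residue theorem gives
$$\Phi_k(\rho)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{(z-\rho)^mh_k(z)}{\omega_k(z)}\,dz-\operatorname*{Res}_{z=\lambda}\Bigl(1-\frac t{z-\lambda}\Bigr)^m\frac{g_k(z)}{\omega_k(z)}.$$
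After multiplication by $\omega_k(\lambda)$, the integral term has modulus at most $C_1\alpha_k\beta_k$.

The function $H(z)=\omega_k(\lambda)g_k(z)/\omega_k(z)$ is analytic for $|z-\lambda|\le d_k/2$. On that disk $|\lambda-\mu_k|/|z-\mu_k|\le5$. By (4.4), the remaining factors of each of $\pi_k$ and $\tilde\pi_k$ contribute at most $7/5$. Hence $|H|\le75|\gamma|$ there. The residue, multiplied by $\omega_k(\lambda)$, equals
$$\sum_{i=1}^m\binom mi(-t)^i\frac{H^{(i-1)}(\lambda)}{(i-1)!}.$$
Since $H(\lambda)=g_k(\lambda)$, Cauchy's estimates give
$$\omega_k(\lambda)\Phi_k(\lambda+t)=m\,g_k(\lambda)\,t+E(t),\qquad|E(t)|\le C_1\alpha_k\beta_k+C_2|\gamma|\,\frac{|t|^2}{d_k}.$$

Choose $\kappa=\min\{1/4,1/(4C_2)\}$ and $C_0\ge4C_1/|\gamma|$. For $|t|\le\kappa d_k$,
$$|E(t)|\le\tfrac14|\gamma|\,(C_0\alpha_k\beta_k+|t|),\qquad|m\,g_k(\lambda)t|\ge\tfrac12|\gamma||t|.$$
By Rouché's theorem there is exactly one root with $|t|\le\kappa d_k$. The two inequalities show that it satisfies $|t|\le C_0\alpha_k\beta_k$. Its distance from $\rho_k$ is at most $\kappa d_k/2$, whereas every other root is at distance at least $3\kappa d_k/4$. □

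### 4.3. Local convergence

We can now prove the main result.

**Theorem 4.5.** [Local convergence at an arbitrary eigenvalue] *Let $T$ be analytic with $\det T\not\equiv0$, and let $\lambda$ be any eigenvalue. Choose a mode and $\theta\in[0,\theta_*]$ with $q=q(\theta)>1$. In mode S, assume that $T$ is locally symmetric or locally Hermitian at $\lambda$. Assume also (4.2).*

*Then there are $\tau_0,\varepsilon_0,C>0$ such that, for $\tau\le\tau_0$, $\varepsilon\le\varepsilon_0$ and $|\sigma-\lambda|\le\varepsilon^{2+q^2}$, Algorithm 4.1 is well defined, Step 3 returns the true $m$, and*
$$|\rho_k-\lambda|\le\tfrac14\varepsilon^{1+q^k}\quad(k\ge0),\qquad\sin\angle\bigl(x_k,\ker T(\lambda)\bigr)\le C\varepsilon^{1+q^k}\quad(k\in R).$$
*This holds for all inner errors that meet the tolerances. The constants depend only on the mode, $\theta$, $m$, $r$, $M$ and a lower bound for $|\gamma|$.*

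*Proof.* We show by induction that $|\rho_j-\lambda|\le\kappa d_j/4$ for all $j$, with $\kappa$ from Lemma 4.4. For $j\le2$ this follows from $|\sigma-\lambda|\le\varepsilon d_2$. Assume it for $j\le k$, where $k\ge2$. Then (4.3) holds. In particular, the shifts are distinct and are not eigenvalues.

*The product $\alpha_k\beta_k$.* Put $\xi_j=\alpha_j$ for $j\in R_k$ and $\xi_j=\beta_j$ for the other $0\le j\le k$. Put also $\xi_{-1}=\xi_{-2}=1$. Lemma 4.2 gives
$$\xi_j\le Cd_j(\xi_{j-\nu}+d_j^\theta).$$
Write $s_j=\varepsilon^{q^j}$, so that $d_j=\varepsilon s_j$, and let $\zeta_j=\xi_j/s_j^{1+\theta}$. By (2.3), $s_{j-\nu}^{1+\theta}\le s_j^\theta$ for $j\ge\nu$. Hence
$$\zeta_j\le2C\varepsilon^{1-\theta q^j}\le2C\quad(0\le j<\nu),\qquad\zeta_j\le C\varepsilon(\zeta_{j-\nu}+\varepsilon^\theta)\quad(j\ge\nu).$$
For small $\varepsilon$ it follows that $\zeta_j\le2C$ for all $j\le k$. Substituting this back gives $\zeta_j=\mathcal O(\varepsilon)$ for $j\ge\nu$, and then $\zeta_j=\mathcal O(\varepsilon^{1+\theta})$ for $j\ge2\nu$. In mode A we also have $\zeta_1=\mathcal O(\varepsilon^{1/3})$, because $\theta q\le2/3$.

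Using (2.2) and Lemma 4.3, we obtain
$$\begin{aligned}
\text{O:}\quad&\alpha_k\beta_k=\xi_k=\zeta_ks_{k+1}=\mathcal O(\varepsilon^{\theta})\,d_{k+1},\\
\text{A:}\quad&\alpha_k\beta_k=\xi_k\xi_{k-1}=\zeta_k\zeta_{k-1}s_{k+1}=\mathcal O(\varepsilon^{1/3})\,d_{k+1},\\
\text{S:}\quad&\alpha_k\beta_k\le C\xi_k^2=C\zeta_k^2s_{k+1}=\mathcal O(\varepsilon)\,d_{k+1}.
\end{aligned}$$
In mode O, $q>1$ means $\theta>0$. So in every mode, for small $\varepsilon$,
$$C_0\alpha_k\beta_k\le\kappa d_{k+1}/4.\tag{4.6}$$

*The vectors and the value of $m$.* For $j\in R_k$,
$$(\mu_j-\lambda)^mx_j=G(\mu_j)b_j(\mu_j)=G(\lambda)b_j(\mu_j)+\mathcal O(d_j).$$
The first term on the right belongs to $\ker T(\lambda)$. By (4.2) and Lemma 4.2, its norm lies between two positive constants when $\tau_0$ is small. This proves the angle estimate, and shows that $\|x_j\|d_j^m$ lies between two positive constants. The quotient in Step 3 is therefore $m+\mathcal O(1/|\log\varepsilon|)$, and it rounds to $m$.

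*The next estimate.* In mode S we have $\alpha_k=\zeta_ks_k^{1+\theta}=o(1)$. Lemmas 4.2 and 4.3 thus give $g_k=\gamma+\mathcal O(\tau)+o(1)$ on $D_k$ in all modes. For small $\tau_0$ and $\varepsilon_0$, Lemma 4.4 applies. Together with (4.6), it yields $|\rho_{k+1}-\lambda|\le\kappa d_{k+1}/4$. In the Hermitian case, taking the real part does not increase the error. □

Since $|\mu_k-\lambda|$ lies between $\frac34d_k$ and $\frac54d_k$, the tolerance in Step 2 is comparable to $\tau|\mu_k-\lambda|^\theta$, as in Table 1.1.

**Remark 4.6.** No error bound for $\sigma$ needs to be known. For $\sigma\ne\lambda$, solve $T(\sigma)x=b$ with tolerance $\tau$ and put $\varepsilon=1/\log\|x\|$. As in the proof, $\|x\|$ is comparable to $|\sigma-\lambda|^{-m}$. As $\sigma\to\lambda$, we therefore have $\varepsilon\to0$ and eventually $|\sigma-\lambda|\le\varepsilon^{2+q^2}$. With this choice the theorem applies to every $\sigma$ in a punctured neighborhood of $\lambda$ (real $\sigma$ in the Hermitian case).

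## 5. Optimality of the orders

In this section we show that Table 1.1 cannot be improved, even for well-conditioned linear problems.

### 5.1. The model

Fix $0<\delta\le1/100$, $\tau>0$ and $\theta\ge0$. Let $A_0=\operatorname{diag}(0,1,\dots,1)$, and let $\mathcal A_n$ be the set of complex $n\times n$ matrices with $\|A-A_0\|\le\delta$. In mode S we restrict $\mathcal A_n$ to Hermitian matrices. We take $T(z)=A-zI$.

Each $A\in\mathcal A_n$ has exactly one eigenvalue $\lambda$ in $|z|\le1/2$. It is simple, and $|\lambda|\le\delta$. In this section $v$ and $w$ are unit vectors with $Av=\lambda v$ and $w^HA=\lambda w^H$. On $|z|=1/2$ the resolvent has norm at most $1/(1/2-\delta)$. The contour formula for the spectral projector $P=vw^H/(w^Hv)$ and the maximum principle then give
$$(A-zI)^{-1}=\frac P{\lambda-z}+F(z),\qquad\|P\|\le2,\qquad\|F(z)\|\le7\quad(|z|\le1/2).\tag{5.1}$$
Moreover, $F(z)(A-zI)=I-P$.

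An algorithm may access $A$ in two ways, and may do any other computation for free.

- It may request a product $Au$ or $A^Hu$.
- It may request a solve with $A-\mu I$, where $|\mu|\le1/2$, and any right-hand side. In modes A and S it may instead use $(A-\mu I)^H$. It receives an arbitrary vector that meets the tolerance $\tau|\mu-\lambda|^\theta$.

Adjoints and transposes are interchangeable here, by conjugation. In mode A the two kinds of solves may come in any order.

### 5.2. The lower bound

**Theorem 5.1.** [Optimality] *Let $q=q(\theta)$ be given by Table 1.1. There is a constant $C=C(\delta,\tau,\theta)$ with the following property. Let $K\ge1$, $N\ge0$ and $n\ge C(N+K)$. For every deterministic algorithm that uses at most $K$ solves and $N$ products, there are $A\in\mathcal A_n$ and admissible answers for which its output $\hat\lambda$ satisfies*
$$|\hat\lambda-\lambda|\ge\exp\bigl(-CK^2(N+1)\log(N+K+1)\,q^K\bigr).$$

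*Proof.* We may assume that exactly $K$ solves are made, with unit right-hand sides. We construct $A$ while the algorithm runs.

We maintain a matrix $A$, initially $A_0$, and subspaces $X$ and $Y$, initially zero. The argument of each product with $A$, and the answer to each solve with $A-\mu I$, is added to $X$. The corresponding vectors for adjoint requests are added to $Y$. In mode S all are added to both, so $X=Y$.

We only make changes $A\to A+E$ with $EX=0$ and $E^HY=0$, and with $E$ Hermitian in mode S. Such changes preserve all earlier products and residuals. There will be at most $N+2K+1$ changes, each of rank at most two and norm at most $2\eta$, where
$$\eta=\frac{\delta}{2(N+2K+1)}.$$
Hence $A$ stays in $\mathcal A_n$.

Let $a=\operatorname{dist}(v,X)$ and $\tilde a=\operatorname{dist}(w,Y)$. These remain positive throughout. Let $p\perp X$ and $\tilde p\perp Y$ be the unit vectors along the corresponding projections, so that $p^Hv=a$ and $\tilde p^Hw=\tilde a$. In mode S we take $w=v$ and $\tilde p=p$.

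Call a unit vector $f$ *fresh* if $Af=A^Hf=f$ and $f$ is orthogonal to $X$, $Y$ and the vector $u$ of the current request. It is then also orthogonal to $v,w,p,\tilde p$. Fresh vectors exist because $\operatorname{rank}(A-I)$, $\dim X$ and $\dim Y$ are $\mathcal O(N+K)$.

We describe how requests involving $A$ are handled. For adjoint requests, the roles of right and left are exchanged.

*Moving the eigenvector.* Take a fresh $f$, and let
$$E=\eta fp^H\quad\text{(modes O, A)},\qquad E=\eta(fp^H+pf^H)+\frac{\eta^2}{1-\lambda}pp^H\quad\text{(mode S)}.$$
Direct multiplication shows that $\lambda$ is unchanged, with eigenvector $v-\eta af/(1-\lambda)$. In modes O and A, $w$ is unchanged as well. The new unit eigenvector and the new matrix satisfy
$$|f^Hv|\ge\eta a/2,\qquad f^HAX=0,\tag{5.2}$$
where $a$ is the value before the change.

*Answering a product.* Move the eigenvector, and then return $Au$. Since $f\perp X+\operatorname{span}\{u\}$, (5.2) shows that $a$ is multiplied by a factor of at least $\eta/2$.

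*Moving the eigenvalue.* Consider $E=s\tilde pp^H$ with $0\le s\le\eta$. The new eigenpair $(\lambda_s,v_s)$ satisfies
$$(A-\lambda_sI)v_s=-s(p^Hv_s)\tilde p.\tag{5.3}$$
Applying $F(\lambda_s)$ gives $\|(I-P)v_s\|\le7\eta|p^Hv_s|$. We may therefore normalize so that $Pv_s=v$. Then
$$|p^Hv_s|\ge\frac a{1+7\eta},\qquad\|v_s\|\le\frac1{1-7\eta}.$$
Thus $a$ is at worst halved, and by symmetry so is $\tilde a$. Multiplying (5.3) by $w^H$ gives $|\lambda_s-\lambda|\ge sa\tilde a/2$.

Now let $\mu$ and $0<\Delta\le\eta a\tilde a/2$ be given. By continuity, some $s$ gives $|\lambda_s-\lambda|=\Delta$. Using either this $s$ or $s=0$, we move the eigenvalue by at most $\Delta$ and obtain
$$|\lambda-\mu|\ge\Delta/2.\tag{5.4}$$
After this change we still have $\Delta\le a$.

*Answering a solve.* First establish (5.4), with a value of $\Delta$ specified below, and let $a$ denote the distance at that point. We then return $x$ by one of two rules. In both cases, write
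$$a^+=\operatorname{dist}(v,X+\operatorname{span}\{x\})=\|v-\chi x-x'\|,\qquad\chi\in\mathbb C,\quad x'\in X.$$

(I) If $\theta<\theta_*$, take a fresh $f$ and return
$$x=(A-\mu I)^{-1}(u+tf),\qquad t=\min\{1,\tau\}(\Delta/4)^\theta.$$
Since $f^Hx=t/(1-\mu)$, we have $a^+\ge\frac23|\chi|t$. By (5.1) and (5.4),
$$\operatorname{dist}(x,X)\le8a/\Delta+14\le22a/\Delta.$$
Consequently $a\le a^++|\chi|\operatorname{dist}(x,X)\le34\,aa^+/(t\Delta)$, that is,
$$a^+\ge t\Delta/34.\tag{5.5}$$

(II) If $\theta\ge\theta_*$, move the eigenvector and return $x=(A-\mu I)^{-1}u$. By (5.2),
$$f^H(A-\mu I)(v-\chi x-x')=(\lambda-\mu)f^Hv.$$
Since $\|A-\mu I\|\le2$, this gives
$$a^+\ge\eta\Delta a/8.\tag{5.6}$$

*Counting.* Put $\kappa=\frac1{34}\min\{1,\tau\}4^{-\theta}(\eta/2)^{N+1}$. We define exponents such that $a\ge\kappa^{i_k}$ and $\tilde a\ge\kappa^{j_k}$ when solve number $k$ is requested ($0\le k<K$), and when the output is announced ($k=K$). At that moment we use
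$$\Delta=\Delta_k=\kappa^{l_k},\qquad l_k=1+i_k+j_k,$$
which satisfies $\Delta\le\eta a\tilde a/2$.

The products lose at most a factor $(\eta/2)^N$ in total, so we may start with $i_0=j_0=1$. After a solve with $A-\mu I$, estimates (5.5) and (5.6) allow
$$i_{k+1}=1+(1+\theta)l_k\quad\text{(I)},\qquad i_{k+1}=1+l_k+i_k\quad\text{(II)}.$$
We may take $j_{k+1}=j_k+1$ in modes O and A, and $j_{k+1}=i_{k+1}$ in mode S.

In all cases $l_{k+1}\ge l_k+1$, so $\Delta_{k+1}\le\Delta_k/5$. The later moves of $\lambda$ therefore add up to at most $\Delta_k/4$. By (5.4), the final eigenvalue is at distance at least $\Delta_k/4$ from the $k$th shift. Hence every answer is admissible for the final matrix.

Under rule (I), the recurrences give
$$\begin{aligned}
\text{O:}\quad&l_{k+1}=(1+\theta)l_k+k+4,\\
\text{A:}\quad&l_{k+1}\le(1+\theta)(l_k+l_{k-1})+4\qquad(k\ge1),\\
\text{S:}\quad&l_{k+1}=(2+2\theta)l_k+3.
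\end{aligned}$$
For mode A we used $i_k,j_k\le1+(1+\theta)l_{k-1}$, which holds whichever side was solved in step $k-1$. Under rule (II), $l_{k+1}=2l_k+2$ in modes O and A, and $l_{k+1}=3l_k+2$ in mode S. In every case $l_K\le CK^2q^K$.

Finally, move the eigenvalue once more, with $\mu=\hat\lambda$ and $\Delta=\Delta_K$. Then $|\hat\lambda-\lambda|\ge\kappa^{l_K}/2$. Since $\log(1/\kappa)\le C(N+1)\log(N+K+1)$, the theorem follows. □

If $\log(N+1)=o(K)$, Theorem 5.1 excludes every order larger than $q(\theta)$ that is uniform in $n$.

Conversely, Algorithm 4.1 fits this model and uses $\mathcal O(K)$ products. Take $\sigma=0$ and the first coordinate vector for $b$ and $c$. For small $\delta$ and $\tau$, the hypotheses of Theorem 4.5 hold on all of $\mathcal A_n$, with constants independent of $n$. Thus $q(\theta)$ is exactly the optimal order whenever it exceeds one. In particular, none of the thresholds $\theta_*$ can be lowered. Also, with a fixed tolerance and no symmetry, transposed solves are necessary for any order above one.

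**Remark 5.2.** The lower bound concerns inner solvers known only through their residual norm. A particular solver can do better, as shown for MINRES in [6]. The bound is proved at simple eigenvalues, and it does not exclude a higher order for a particular defective structure.

## 6. Conclusions

We have determined the optimal worst-case order per inexact solve as a function of the tolerance exponent, for deterministic one-sided, two-sided and symmetric algorithms. Under a nondegeneracy condition on the starting vectors, every such order above one is attained locally at eigenvalues of any Jordan structure. Without symmetry, a fixed tolerance gives order $(1+\sqrt5)/2$, and the cube root of the shift error is the weakest power-law tolerance that guarantees order two.

The results are local and assume exact arithmetic, and no numerical experiments are reported. Algorithm 4.1 keeps all earlier vectors and follows a prescribed sequence of offsets. Its behavior under rounding, to which defective eigenvalues are inherently sensitive, remains to be studied.
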